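\documentclass[12pt,oneside]{article}
\usepackage[a4paper,left=3cm,right=2cm,top=3cm,bottom=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,bbm,enumitem,hyperref}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\NS}{\mathrm{NS}}
\newcommand{\dist}{\mathrm{dist}_{\infty}}
\newcommand{\fh}{\widehat{f}}

\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{remark}[theo]{Remark}

\title{Junta approximation of neural network classifiers under margin and Fourier tail conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\allowdisplaybreaks

\begin{document}
\emergencystretch 3em
\maketitle

\begin{abstract}
We prove that the exponential bound in Bourgain's junta theorem becomes nearly linear for neural networks. Suppose that a Boolean function is computed by a ReLU network of width $H$ and depth $L$ with arbitrary weights, and that its Fourier weight above degree $k$ is at most $c\epsilon/\sqrt{k}$, where $c$ is an absolute constant. Then it is $\epsilon$-close to a function of $O(HLk\log^{6}(2HLk/\epsilon))$ coordinates, whatever the input dimension. For a single neuron this proves, with the best possible dependence of the hypothesis on $\epsilon$, the sharpening of Bourgain's theorem conjectured by Diakonikolas and Servedio in 2009. The result extends to threshold circuits and to every function whose low-dimensional projections have polynomial entropy. We deduce that a margin condition with exponent $\gamma>1/2$ allows all but about $HL\epsilon^{-2/(2\gamma-1)}$ inputs of a network to be frozen. On the discrete cube and at fixed depth, both bounds are optimal up to logarithmic factors.
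\end{abstract}

\section{Introduction}

A high-dimensional classifier is much easier to store, learn and interpret when it reads only a few of its inputs. A function that depends on at most $N$ coordinates is called an $N$-junta. Two classifiers are $\epsilon$-close if they disagree with probability at most $\epsilon$ under the uniform distribution. We ask how large $N$ has to be for a stable neural network classifier to be $\epsilon$-close to an $N$-junta.

In statistical learning, stability is often expressed by a margin condition. Let $\Omega\subset[0,1]^{d}$ be one of the two classes and let $\partial\Omega$ be its boundary relative to $[0,1]^{d}$. For constants $C,\gamma>0$, the condition reads as follows.
\begin{enumerate}[label=(M)]
\item\label{M} For all $\delta>0$, the set $B_{\delta}:=\{x\in[0,1]^{d}:\dist(x,\partial\Omega)\leq\delta\}$ has volume at most $C\delta^{\gamma}$.
\end{enumerate}
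Here distances are taken in the maximum norm. The Euclidean distance would not single out any coordinates, as the halfspace $\sum_{i}x_{i}\geq d/2$ shows. On the discrete cube $Q_{d}:=\{-1,1\}^{d}$, the mass near the decision boundary of $f:Q_{d}\to\{-1,1\}$ is measured by the noise sensitivity $\NS_{\delta}(f)$. This is the probability that the label of a random point changes when each coordinate is flipped independently with probability $\delta$.
\begin{enumerate}[label=(M$'$)]
\item\label{Mp} For all $\delta\in(0,1/2]$, we have $\NS_{\delta}(f)\leq C\delta^{\gamma}$.
\end{enumerate}
A weaker requirement is that the Fourier tail $W_{>k}(f):=\sum_{|S|>k}\fh(S)^{2}$ be small for one value of $k$.

Bourgain \cite{Bourgain} showed that a tail slightly below $k^{-1/2}$ forces $f$ to be close to a junta. The size of this junta is exponential in $k$, and for general functions it has to be. Diakonikolas and Servedio \cite[Conjecture 2]{DS} conjectured that polynomial size suffices when $f$ is a halfspace, that is, a single neuron. Whether restricted classes of functions admit better junta theorems is raised as a general question in \cite{DS} and \cite{DJSTV}. We answer it for networks of every width and depth. Our results are the following.

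\begin{enumerate}[label=(\roman*)]
\item Theorem~\ref{main}. If $f$ is computed by a ReLU network with $L$ hidden layers of width $H$ and $W_{>k}(f)\leq c_{0}\epsilon/\sqrt{k}$, then $f$ is $\epsilon$-close to a junta of size $HLk$, up to logarithmic factors. The constant $c_{0}$ is absolute, so the size of the network does not enter the hypothesis. All that we use about the network is an entropy bound.
\item Theorem~\ref{margin}. Under \ref{M} or \ref{Mp} with $\gamma\in(1/2,1]$, one can freeze all but $N$ inputs of the network at the cost of an error of order $C(HL/N)^{\gamma-1/2}$, up to logarithmic factors. The dimension $d$ and the magnitude of the weights do not appear.
\item Theorem~\ref{sharp}. The tail hypothesis in (i) is optimal up to the value of $c_{0}$. On $Q_{d}$ and for fixed $L$, the junta sizes in (i) and (ii) are optimal up to logarithmic factors.
\end{enumerate}

Condition~\ref{M} is adapted from Garc\'ia and Petersen \cite{GP}, whose argument has some resemblance to ours. They approximate a Barron-regular decision boundary to accuracy of order $N^{-1/2}$, the rate given by random sampling \cite{Barron}, and charge all resulting changes of label to the margin. This gives an error of order $N^{-\gamma/2}$, with an exponent free of the dimension. They then control learning through the covering entropy of the networks. We also combine sampling, margin and entropy, but our weights are unbounded, so there is no Barron representation of bounded norm to sample from. We sample instead from the gradient of a smoothed version of $f$ at each point. If the small entries of the gradient are dealt at random into $M$ groups, each group contributes about $M^{-1/2}$, and the label changes caused by a group are charged to the margin (Lemma~\ref{small}). Sampling does not handle the large entries. For those we show that low entropy confines them, at nearly all points, to one short list of coordinates (Lemma~\ref{large}). This is where the exponential loss is avoided.

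\subsection{Background}

Friedgut \cite{Friedgut} proved that a Boolean function of total influence $I$ is $\epsilon$-close to a $2^{O(I/\epsilon)}$-junta. Bourgain's theorem assumes only a tail bound. It was made more precise in \cite{KN}, and Kindler, Kirshner and O'Donnell \cite{KKO} reached the threshold $k^{-1/2}$. Related junta theorems hold under bounds on fractional moments of the sensitivity \cite{EKLM} and for functions on $[0,1]^{d}$ that are Lipschitz in the maximum norm \cite{Austin}. In all of them the number of coordinates is exponential.

For halfspaces, Diakonikolas and Servedio \cite{DS} reduced Friedgut's bound to $I^{2}\,\mathrm{poly}(1/\epsilon)$, by an argument that also pairs sampling with a margin. Their Conjecture~2 states that a halfspace with $W_{>k}(f)\leq(\epsilon/k)^{1/2+o(1)}$ is $\epsilon$-close to a $\mathrm{poly}(k/\epsilon)$-junta. The closest earlier result is due to Diakonikolas, Jaiswal, Servedio, Tan and Wan \cite[Theorem 3]{DJSTV}. For a halfspace $f$ and small $\epsilon,\delta$, they show that
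\begin{equation}\label{old}
\NS_{\delta}(f)\lesssim\epsilon^{\frac{2-\delta}{1-\delta}}\sqrt{\delta}\quad\Longrightarrow\quad f\text{ is $\epsilon$-close to an }O\Big(\delta^{-2}\log\frac1\delta\log\frac1\epsilon\Big)\text{-junta},
\end{equation}
and they comment that this hypothesis is probably not optimal. It is also of a stronger kind than the conjectured one. A tail bound $W_{>k}(f)\leq\tau$ gives in general only $\NS_{\delta}(f)\lesssim\tau+k\delta$, and the right-hand side falls below $\sqrt{\delta}$ for some $\delta$ only if $\tau\lesssim 1/k$.

Theorem~\ref{main} assumes only the tail bound. In the setting of \eqref{old}, it replaces the power of $\epsilon$ by $\epsilon$ and $\delta^{-2}$ by $\delta^{-1}$. The arguments of \cite{DS,DJSTV} analyse the weights of one linear form. They cannot be applied neuron by neuron, since a stable network may contain neurons that are far from all juntas. We know of no earlier polynomial version of Bourgain's theorem for networks with one hidden layer or for intersections of halfspaces.

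Several ingredients of our proof are borrowed. Separating large from small first-order coefficients at dyadic scales goes back to \cite{Bourgain}. Flipping random groups of coordinates together is the device of Peres \cite{Peres}. Inequality \eqref{maxpars} below adapts the entropy proof of Chang's inequality in \cite{IMR}. A counting bound is combined with hypercontractivity, in order to shorten decision lists, in \cite{LWZ}.

\subsection{Neural networks}

Let $\varrho(t):=\max\{0,t\}$, applied entrywise to vectors. A ReLU network with $L\geq1$ hidden layers and width $H$ is a function
\[
\Phi=\mathcal{A}_{L}\circ\varrho\circ\mathcal{A}_{L-1}\circ\cdots\circ\varrho\circ\mathcal{A}_{0},
\]
where the maps $\mathcal{A}_{\ell}:\mathbb{R}^{d_{\ell}}\to\mathbb{R}^{d_{\ell+1}}$ are affine, $d_{0}=d$, $d_{L+1}=1$ and $d_{1},\ldots,d_{L}\leq H$. Its classifier equals $1$ on $\Omega:=\{\Phi\geq1/2\}$ and $-1$ elsewhere. We write $\mathcal{NN}(H,L)$ for the set of these classifiers, in any dimension and on either $Q_{d}$ or $[0,1]^{d}$. Halfspaces belong to $\mathcal{NN}(1,1)$.

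A threshold circuit with $W$ gates is a sequence of $W$ functions, each of which indicates whether an affine function of the input and of the earlier gates is nonnegative. We allow its output to be any Boolean function of the gates.

For $J\subset[d]:=\{1,\ldots,d\}$, a restriction of $f$ to $J$ is obtained by fixing the coordinates outside $J$ to constants. It is a $|J|$-junta, and it is computed by a network or circuit of the same size as $f$.

\subsubsection{Entropy of projections}

Products of vectors in $Q_{d}$ are taken entrywise. For $\pi:[d]\to[m]$ and $u\in Q_{m}$, let $u_{\pi}:=(u_{\pi(1)},\ldots,u_{\pi(d)})$. For $f:Q_{d}\to\{-1,1\}$ and $x\in Q_{d}$, define the projection $f_{x,\pi}(u):=f(xu_{\pi})$, a function on $Q_{m}$. We set
\[
V_{f}(m):=\max_{\pi:[d]\to[m]}\ln\big|\{f_{x,\pi}:x\in Q_{d}\}\big|.
\]
This is the covering entropy of the projections in the supremum norm, at any scale below one. The next bound is proved in Appendix~\ref{pfentropy} by the layerwise counting of \cite{BMM}.

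\begin{lem}\label{entropy}
If $f\in\mathcal{NN}(H,L)$, then $V_{f}(m)\leq8HLm^{2}$ for all $m\in\mathbb{N}$. If $f$ is computed by a threshold circuit with $W$ gates, then $V_{f}(m)\leq4Wm^{2}$.
\end{lem}

\subsection{Fourier analysis on the cube}

The facts in this subsection can be found in \cite{OD}. Let $\mu$ be the uniform measure on $Q_{d}$. Every $f:Q_{d}\to\{-1,1\}$ has an expansion $f(x)=\sum_{S\subset[d]}\fh(S)x^{S}$, where $x^{S}:=\prod_{i\in S}x_{i}$ and $\sum_{S}\fh(S)^{2}=1$. Its derivative $\partial_{i}f(x):=\sum_{S\ni i}\fh(S)x^{S\setminus\{i\}}$ is half the difference between the values of $f$ at $x_{i}=1$ and at $x_{i}=-1$.

For $T\subset[d]$, a $(T,\delta)$-noise is a random $s\in Q_{d}$ with independent entries, such that $\Pb(s_{i}=-1)=\delta$ for $i\in T$ and $s_{i}=1$ for $i\notin T$. With $x\sim\mu$ independent of $s$, put
\[
\NS_{T,\delta}(f):=\Pb\big(f(x)\neq f(xs)\big)=\frac12\sum_{S}\fh(S)^{2}\Big(1-(1-2\delta)^{|S\cap T|}\Big),
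\]
so that $\NS_{\delta}=\NS_{[d],\delta}$. For $k\in\mathbb{N}$ and $\delta\leq1/2$, this formula gives
\begin{align}
\NS_{T,\delta}(f)&\leq W_{>k}(f)+\delta\sum_{|S|\leq k}|S\cap T|\,\fh(S)^{2},\label{nsup}\\
W_{>k}(f)&\leq4\,\NS_{1/(2k)}(f).\label{tailns}
\end{align}
Uniform points $x,y\in Q_{d}$ are $\rho$-correlated if the pairs $(x_{i},y_{i})$ are independent and $\E[x_{i}y_{i}]=\rho$. For $B\subset Q_{d}$, the two-function hypercontractivity theorem \cite[Section 10.1]{OD} yields
\begin{equation}\label{hyper}
\Pb(x\in B,\ y\in B)\leq\mu(B)^{2/(1+|\rho|)}.
\end{equation}
For $\rho<0$, one applies that theorem to $x,-y$ and the sets $B,-B$.

\section{Main results}

We use two sets of parameters.
\begin{enumerate}[label=(P\arabic*)]
\item\label{P1} Let $d,k\in\mathbb{N}$, $A,q\geq1$, $\epsilon\in(0,1)$ and $c_{0}:=2^{-22}$.
\item\label{P2} Let $d,H,L\in\mathbb{N}$, $\epsilon\in(0,1)$, and let $C\geq1$ and $\gamma\in(1/2,1]$ be the constants in \ref{M} or \ref{Mp}.
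\end{enumerate}
The first theorem applies to every function whose projections have polynomial entropy.

\begin{theo}\label{main}
With the parameters \textnormal{\ref{P1}}, let $f:Q_{d}\to\{-1,1\}$ satisfy
\[
V_{f}(m)\leq Am^{q}\quad\text{for all }m\in\mathbb{N}\qquad\text{and}\qquad W_{>k}(f)\leq\frac{c_{0}\epsilon}{\sqrt{k}}.
\]
Then $f$ is $\epsilon$-close to one of its restrictions to a set $J\subset[d]$ with
\[
|J|\leq\kappa_{q}\,Ak\ln^{2q+2}(2Ak/\epsilon),
\]
where $\kappa_{q}$ depends only on $q$. In particular, $|J|=O(HLk\ln^{6}(2HLk/\epsilon))$ if $f\in\mathcal{NN}(H,L)$, and $|J|=O(Wk\ln^{6}(2Wk/\epsilon))$ if $f$ is computed by a threshold circuit with $W$ gates.
\end{theo}

The proof maintains the set $T$ of coordinates that are to be frozen. In each step we smooth $f$ in the directions of $T$ and remove from $T$ the coordinates in which the gradient is large with non-negligible probability. The entropy bound shows that there are few of them. The sampling argument bounds the rest of the gradient by the noise sensitivity in the directions of $T$. A sweep through the dyadic amounts of smoothing halves our bound on that noise sensitivity, up to the tail, and logarithmically many sweeps finish the proof.

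Since margin conditions bound the tail at every degree, they give a rate of approximation.

\begin{theo}\label{margin}
With the parameters \textnormal{\ref{P2}}, let $f\in\mathcal{NN}(H,L)$ satisfy \textnormal{\ref{M}} on $[0,1]^{d}$ or \textnormal{\ref{Mp}} on $Q_{d}$. Then, on the same domain, $f$ is $\epsilon$-close to one of its restrictions to at most
\[
\kappa_{\gamma}\,HL\,(C/\epsilon)^{\frac{2}{2\gamma-1}}\ln^{6}(2HLC/\epsilon)
\]
coordinates, where $\kappa_{\gamma}$ depends only on $\gamma$.
\end{theo}

On $Q_{d}$ this follows from \eqref{tailns}. On $[0,1]^{d}$ we pass to binary digits, which changes only the first affine map of the network.

\subsection{Optimality}

Networks with one hidden layer already show that little can be improved.

\begin{theo}\label{sharp}
There is an absolute constant $C_{0}$ such that the following hold on discrete cubes of suitable dimension. Let $H$ be a power of two.
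\begin{enumerate}[label=\textnormal{(\alph*)}]
\item For $k\geq2\log_{2}(2H)$, there is $f\in\mathcal{NN}(H,1)$ with $W_{>k}(f)=0$ that is not $\frac{1}{33}$-close to any junta of size at most $Hk/24$.
\item For $\epsilon\leq1/64$, $k\geq\log_{2}^{2}(1/\epsilon)$ and every $N\in\mathbb{N}$, there is a halfspace $f$ with $W_{>k}(f)\leq C_{0}\epsilon/\sqrt{k}$ that is not $\epsilon$-close to any $N$-junta.
\item For $\gamma\in(1/2,1]$ and $\epsilon\leq1/(64\log_{2}(2H))$, there is $f\in\mathcal{NN}(H,1)$ satisfying \textnormal{\ref{Mp}} with $C=C_{0}$ that is not $\epsilon$-close to any junta of size at most $\frac{H}{12}(64\epsilon)^{-2/(2\gamma-1)}$.
\end{enumerate}
\end{theo}

\begin{remark}
For fixed $\epsilon$ and $k\to\infty$, we have $c_{0}\epsilon/\sqrt{k}=(\epsilon/k)^{1/2+o(1)}$. With this reading of the $o(1)$, the case $H=L=1$ of Theorem~\ref{main} proves \cite[Conjecture 2]{DS}, with junta size $O(k\ln^{6}(2k/\epsilon))$. The $o(1)$ cannot be uniform in $\epsilon$. Indeed, Theorem~\ref{sharp}(b) with $\epsilon=1/k$ gives halfspaces with tail $O((\epsilon/k)^{3/4})$ for which no bound on the junta size holds.
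\end{remark}

We have not optimized the constants or the powers of the logarithm, and we make no claim that the factor $L$ is necessary.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{entropy}}\label{pfentropy}

If $\xi$ ranges over a linear subspace of $\mathbb{R}^{n}$ of dimension at most $P$, the sets $\{i:\xi_{i}\geq0\}$ form a class of VC dimension at most $P$. By Sauer's lemma there are at most $(e\max\{n,P\}/P)^{P}$ of them \cite[Chapter 3]{AB}. For $P=mH+1$ and $n\leq2^{m}H$, this number is at most
\begin{equation}\label{count}
(e2^{m})^{mH+1}\leq e^{4Hm^{2}}.
\end{equation}

Let $f\in\mathcal{NN}(H,L)$ and fix $\pi$. Each $f_{x,\pi}$ is computed by the network of $f$ with its first weight matrix replaced by some $\theta\in\mathbb{R}^{d_{1}\times m}$. All other weights and all biases stay the same. Group the matrices $\theta$ according to which arguments of $\varrho$ in the layers before layer $\ell$ are nonnegative, over all inputs $u\in Q_{m}$. Within one group, the vector of all arguments in layer $\ell$ at all inputs is an affine function of $\theta$. It therefore lies in a subspace of dimension at most $mH+1$, and by \eqref{count} the group splits into at most $e^{4Hm^{2}}$ groups. The same applies to the output $\Phi-1/2$. Hence $V_{f}(m)\leq4(L+1)Hm^{2}\leq8HLm^{2}$.

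For a threshold circuit, fix the functions on $Q_{m}$ computed by the earlier gates. The argument of the next gate is then a fixed function plus a linear function of $u$. By \eqref{count} with $H=1$, this gate computes one of at most $e^{4m^{2}}$ functions. The gates determine the output, so $V_{f}(m)\leq4Wm^{2}$. \qed

\subsection{Proof of Theorem~\ref{main}}

We first prove three lemmas, valid for every $f:Q_{d}\to\{-1,1\}$. Fix $T\subset[d]$ and $p\in(0,1]$, and let $s$ be a $(T,p/2)$-noise. Passing from $x$ to $xs$ has the same law as resampling each coordinate in $T$ with probability $p$. For $i\in T$, define
\begin{equation}\label{defh}
h_{i}(x):=\E_{s}[\partial_{i}f(xs)]=\sum_{S\ni i}\fh(S)(1-p)^{|S\cap T|-1}x^{S\setminus\{i\}},
\end{equation}
with $0^{0}:=1$. Note that $|h_{i}|\leq1$. The first lemma charges the small values of the $h_{i}$ to the margin.

\begin{lem}\label{small}
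Let $M\in\mathbb{N}$ and $\eta:=3/\sqrt{M}$. Then
\[
p\sum_{i\in T}\E\big[h_{i}^{2}\mathbbm{1}_{|h_{i}|\leq\eta}\big]\leq6\sqrt{M}\,\NS_{T,p/M}(f).
\]
\end{lem}

\begin{proof}
Let $x\sim\mu$ and put $a_{i}:=h_{i}(x)\mathbbm{1}_{|h_{i}(x)|\leq\eta}$ and $v:=p\sum_{i\in T}a_{i}^{2}$. We have to bound $\E[v]$.

Form disjoint random groups $G_{1},\ldots,G_{M}\subset T$ as follows. Independently of $x$ and of each other, each $i\in T$ joins $G_{b}$ with probability $p/M$ for each $b\in[M]$, and joins no group with probability $1-p$. Let $y\sim\mu$ be independent of all this. For $u\in Q_{M}$, let $z(u)\in Q_{d}$ have $i$-th entry $u_{b}y_{i}$ if $i\in G_{b}$, and $x_{i}$ if $i$ is in no group. With $u$ uniform, define
\[
g_{b}:=\E_{u}\big[u_{b}f(z(u))\big]\qquad\text{and}\qquad\Lambda_{b}:=\sum_{i\in G_{b}}a_{i}y_{i}.
\]
Given $x$, $u$ and the groups, the signs $u_{b}y_{i}$ with $i\in G_{b}$ are independent and uniform. So \eqref{defh} gives $\E[u_{b}y_{i}f(z(u))\mid x,\ i\in G_{b}]=h_{i}(x)$. Summing over $i$ and $b$, we obtain
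\begin{equation}\label{dual}
\E\Big[\sum_{b}g_{b}\Lambda_{b}\,\Big|\,x\Big]=p\sum_{i\in T}a_{i}h_{i}(x)=v.
\end{equation}
The $g_{b}$ are Fourier coefficients of the Boolean function $u\mapsto f(z(u))$, and $|g_{b}|$ is at most the probability over $u$ that flipping $u_{b}$ changes its value. Moreover, $z(u)$ is uniform and independent of the groups, and flipping the coordinates in $G_{b}$ applies a $(T,p/M)$-noise. Therefore
\begin{equation}\label{gb}
\sum_{b}g_{b}^{2}\leq1\qquad\text{and}\qquad\E|g_{b}|\leq\NS_{T,p/M}(f).
\end{equation}

Next we show that $|\Lambda_{b}|$ hardly exceeds $\eta$. Condition on $x$ and let
\[
D:=\sum_{i\in G_{b}}a_{i}^{2},\qquad U:=\sum_{i,j\in G_{b},\ i\neq j}a_{i}^{2}a_{j}^{2},\qquad\text{so that}\qquad\E[U\mid x]\leq(v/M)^{2}.
\]
Averaging over $y$ gives $\E_{y}[(\Lambda_{b}^{2}-D)^{2}]=2U$. If $D\geq\eta^{2}$, then $(D-\eta^{2})^{2}\leq D^{2}-\eta^{2}D\leq U$, because $a_{i}^{2}\leq\eta^{2}$ for all $i$. Since
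\[
(|\Lambda_{b}|-\eta)_{+}\leq\frac{(\Lambda_{b}^{2}-\eta^{2})_{+}}{2\eta}\leq\frac{|\Lambda_{b}^{2}-D|+(D-\eta^{2})_{+}}{2\eta},
\]
the conditional $L^{2}$ norm of $(|\Lambda_{b}|-\eta)_{+}$ is at most $(1+\sqrt2)v/(2\eta M)$. By the Cauchy--Schwarz inequality, \eqref{gb} and Jensen's inequality,
\[
\E\Big[\sum_{b}|g_{b}|(|\Lambda_{b}|-\eta)_{+}\,\Big|\,x\Big]\leq\frac{(1+\sqrt2)\,v}{2\eta\sqrt{M}}\leq\frac{v}{2}.
\]
Insert $|\Lambda_{b}|\leq\eta+(|\Lambda_{b}|-\eta)_{+}$ into \eqref{dual} and average over $x$. With \eqref{gb}, this gives $\E[v]\leq\eta M\,\NS_{T,p/M}(f)+\E[v]/2$, which is the claim.
\end{proof}

The second lemma says that a random projection of small dimension detects rare sets. From now on, $K\geq3$ is an integer and
\begin{equation}\label{defm}
m:=\lceil36\ln^{2}K\rceil.
\end{equation}

\begin{lem}\label{hit}
Let $x\in Q_{d}$ and $\pi:[d]\to[m]$ be independent and uniformly random. For $B\subset Q_{d}$, let $P(B)$ be the probability that $xu_{\pi}\in B$ for some $u\in Q_{m}$. Then $P(B)\geq1/3$ if $\mu(B)>K^{-2}$, and $P(B)\geq K\mu(B)/2$ otherwise.
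\end{lem}

\begin{proof}
Write $\beta:=\mu(B)$. For fixed $u,u'\in Q_{m}$, the points $xu_{\pi}$ and $xu'_{\pi}$ are $\rho$-correlated with $\rho=\langle u,u'\rangle/m$. If $u,u'$ are independent and uniform, then $\E[e^{t\rho}]\leq e^{t^{2}/(2m)}$ for all $t\in\mathbb{R}$.

Suppose $\beta>K^{-2}$, and let $Z$ be the fraction of $u\in Q_{m}$ with $xu_{\pi}\in B$. Then $\E[Z]=\beta$. By \eqref{hyper} and $1/(1+|\rho|)\geq1-|\rho|$,
\[
\E[Z^{2}]\leq\beta^{2}\,\E\big[e^{2|\rho|\ln(1/\beta)}\big]\leq2\beta^{2}e^{8\ln^{2}(K)/m}\leq3\beta^{2}.
\]
Hence $P(B)=\Pb(Z>0)\geq\E[Z]^{2}/\E[Z^{2}]\geq1/3$.

Suppose $\beta\leq K^{-2}$. Since $\Pb(|\rho|>1/3)\leq2e^{-m/18}\leq2K^{-2}$, a union bound shows that there are $K$ points of $Q_{m}$ with $|\rho|\leq1/3$ for every pair. Applying Bonferroni's inequality and \eqref{hyper} to these points gives $P(B)\geq K\beta-\binom{K}{2}\beta^{3/2}\geq K\beta/2$.
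\end{proof}

The third lemma locates the large values of the $h_{i}$.

\begin{lem}\label{large}
Let $\eta>0$ and $B_{i}:=\{x\in Q_{d}:|h_{i}(x)|>\eta\}$. There is $T'\subset T$ such that
\[
|T\setminus T'|\leq\frac{6V_{f}(m)}{p\eta^{2}}\qquad\text{and}\qquad\sum_{i\in T'}\mu(B_{i})\leq\frac{4V_{f}(m)}{Kp\eta^{2}}.
\]
\end{lem}

\begin{proof}
We claim that, for every $x\in Q_{d}$ and every $\pi:[d]\to[m]$,
\begin{equation}\label{maxpars}
\sum_{i\in T}\max_{u\in Q_{m}}h_{i}(xu_{\pi})^{2}\leq\frac{2V_{f}(m)}{p}.
\end{equation}
Let $s$ be a $(T,p/2)$-noise and consider the random function $Y:=f_{xs,\pi}$. It takes at most $e^{V_{f}(m)}$ values. Since the $s_{i}$ are independent, mutual information satisfies
\begin{equation}\label{info}
\sum_{i\in T}\mathcal{I}(s_{i};Y)\leq\mathcal{I}(s;Y)\leq V_{f}(m).
\end{equation}
Let $t_{i}$ be the total variation distance between the laws of $Y$ given $s_{i}=1$ and given $s_{i}=-1$. For each $u$, the variable $Y(u)=f(xu_{\pi}s)$ takes values $\pm1$, and its two conditional means differ by $2|h_{i}(xu_{\pi})|$. Thus $t_{i}\geq\max_{u}|h_{i}(xu_{\pi})|$. With $\beta:=p/2$, the two conditional laws have distances $\beta t_{i}$ and $(1-\beta)t_{i}$ from the law of $Y$. By Pinsker's inequality,
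\[
\mathcal{I}(s_{i};Y)\geq2(1-\beta)\beta^{2}t_{i}^{2}+2\beta(1-\beta)^{2}t_{i}^{2}=2\beta(1-\beta)t_{i}^{2}\geq\frac{p}{2}t_{i}^{2}.
\]
Together with \eqref{info}, this proves \eqref{maxpars}.

Averaging \eqref{maxpars} over $x$ and $\pi$ gives $\sum_{i\in T}P(B_{i})\leq2V_{f}(m)/(p\eta^{2})$. By Lemma~\ref{hit}, the set $T':=\{i\in T:\mu(B_{i})\leq K^{-2}\}$ has both properties.
\end{proof}

We turn to Theorem~\ref{main}. Implicit constants in this proof depend only on $q$. Let $k_{*}$ be the least power of two with $k_{*}\geq k$, and put
\[
\tau:=\frac{c_{0}\epsilon}{\sqrt{k}},\qquad R:=2^{24}k_{*},\qquad\lambda:=\ln(2Ak/\epsilon).
\]
There is $\kappa=\kappa(q)\geq1$ such that the number $m$ in \eqref{defm} satisfies $m^{q}\leq\kappa\sqrt{K}$ for all $K\geq3$. Choose $K:=\lceil(\kappa AR/\tau)^{2}\rceil$ and write $V:=V_{f}(m)$. Then $\ln K\lesssim\lambda$, and
\begin{equation}\label{choice}
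VR/K\leq\tau,\qquad VR\lesssim Ak\lambda^{2q}.
\end{equation}
For a property $\mathcal{P}$ of sets, let $w(\mathcal{P})$ be the sum of $\fh(S)^{2}$ over all $S$ with $|S|\leq k$ that have this property. Define
\[
\nu(T):=\tau+\frac1R\sum_{|S|\leq k}|S\cap T|\,\fh(S)^{2}.
\]
This quantity is increasing in $T$, and $\NS_{T,1/R}(f)\leq\nu(T)$ by \eqref{nsup}.

\medskip
\noindent\textbullet~\textbf{One step.} Let $T\subset[d]$ and let $j\leq k_{*}$ be a power of two. Use Lemmas~\ref{small} and \ref{large} with $p=1/j$, $M=R/j$ and $\eta=3/\sqrt{M}$, so that $p/M=1/R$ and $p\eta^{2}=9/R$. By \eqref{choice} and $|h_{i}|\leq1$, we obtain $T'\subset T$ with
\[
|T\setminus T'|\leq VR\qquad\text{and}\qquad\sum_{i\in T'}\E[h_{i}^{2}]\leq6\sqrt{Rj}\,\nu(T)+\tau\leq7\sqrt{Rj}\,\nu(T).
\]
On the other hand, \eqref{defh}, Parseval's identity and $(1-1/j)^{j-1}\geq1/e$ give
\[
\sum_{i\in T'}\E[h_{i}^{2}]\geq e^{-2}\sum_{|S\cap T|\leq j}|S\cap T'|\,\fh(S)^{2}.
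\]
Since $14e^{2}\leq104$, it follows that
\begin{equation}\label{step}
w\big(|S\cap T|\leq j\text{ and }|S\cap T'|>j/2\big)\leq104\,\nu(T)\sqrt{R/j}.
\end{equation}

\medskip
\noindent\textbullet~\textbf{One sweep.} Starting from a set $T$, perform this step for $j=k_{*},k_{*}/2,\ldots,1$, each time on the output of the previous step. Call the final set $T^{*}$. Suppose that $|S|\leq k$ and $|S\cap T^{*}|>j/2$ for a power of two $j\leq k_{*}$. Consider the first step $j'$ whose output contains more than $j'/2$ elements of $S$. Such a step exists, and $j'\geq j$. Its input contains at most $j'$ elements of $S$, by the choice of $j'$ if $j'<k_{*}$, and because $|S|\leq k_{*}$ otherwise. So $S$ is counted in \eqref{step} at step $j'$. Summing the geometric series over $j'\geq j$ yields
\begin{equation}\label{sweep}
w\big(|S\cap T^{*}|>j/2\big)\leq360\,\nu(T)\sqrt{R/j}.
\end{equation}
Every integer between $1$ and $k_{*}$ lies in $(j/2,j]$ for a power of two $j\leq k_{*}$. Hence
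\[
\sum_{|S|\leq k}|S\cap T^{*}|\,\fh(S)^{2}\leq\sum_{j}j\,w\big(|S\cap T^{*}|>j/2\big)\leq1230\,\nu(T)\sqrt{Rk_{*}}\leq\frac{R}{2}\,\nu(T),
\]
that is,
\begin{equation}\label{contract}
\nu(T^{*})\leq\tau+\nu(T)/2.
\end{equation}

\medskip
\noindent\textbullet~\textbf{Iteration.} Start from $T=[d]$, for which $\nu(T)\leq\tau+1$. By \eqref{contract}, after $r:=\lceil\log_{2}(1/\tau)\rceil$ sweeps we have $\nu\leq2\tau+2^{-r}\leq3\tau$. Perform one more sweep, call the resulting set $T$, and let $J:=[d]\setminus T$. By \eqref{sweep} with $j=1$ and the tail hypothesis,
\[
\sum_{S\cap T\neq\emptyset}\fh(S)^{2}\leq1080\,\tau\sqrt{R}+\tau.
\]
For independent $x,z\sim\mu$, we conclude that
\[
\Pb\big(f(x)\neq f(x_{J},z_{T})\big)=\frac12\sum_{S\cap T\neq\emptyset}\fh(S)^{2}\leq541\cdot2^{12}\sqrt{2k}\,\tau\leq2^{22}\sqrt{k}\,\tau=\epsilon.
\]
So some value of $z_{T}$ gives a restriction that is $\epsilon$-close to $f$. There were $(r+1)(1+\log_{2}k_{*})\lesssim\lambda^{2}$ steps, and each moved at most $VR$ coordinates into $J$. By \eqref{choice}, $|J|\lesssim Ak\lambda^{2q+2}$. The statements on networks and circuits follow from Lemma~\ref{entropy}, with $q=2$. \qed

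\subsection{Proof of Theorem~\ref{margin}}

Let $k:=\lceil(48C/(c_{0}\epsilon))^{2/(2\gamma-1)}\rceil$ and $\delta:=1/(2k)$. Suppose that $F\in\mathcal{NN}(H,L)$ is defined on a discrete cube and satisfies
\begin{equation}\label{nsF}
\NS_{\delta}(F)\leq3C\delta^{\gamma}.
\end{equation}
By \eqref{tailns}, $W_{>k}(F)\leq12Ck^{-\gamma}\leq c_{0}(\epsilon/4)/\sqrt{k}$. Theorem~\ref{main} shows that $F$ is $\epsilon/4$-close to a restriction to $N$ coordinates, where $N$ obeys the asserted bound. Under \ref{Mp}, we take $F=f$ and are done.

Assume \ref{M}. If $\partial\Omega$ is empty, then $f$ is constant, so suppose it is not. Choose $n\in\mathbb{N}$ with $2^{-n}\leq\delta$. For $x\in[0,1)^{d}$, let $\bar{x}$ be obtained by keeping the first $n$ binary digits of each coordinate, and put $F(x):=f(\bar{x})$. The point $\bar{x}$ is an affine function of $dn$ independent uniform digits. We can therefore regard $F$ as an element of $\mathcal{NN}(H,L)$ on $Q_{dn}$. A segment that joins points with different labels meets $\partial\Omega$, so $F=f$ outside $B_{\delta}$.

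To verify \eqref{nsF}, define
\[
\psi(x):=f(x)\min\{1,\dist(x,\partial\Omega)/\delta\}.
\]
If $f(x)\neq f(y)$, the same observation on segments gives $\dist(x,\partial\Omega)+\dist(y,\partial\Omega)\leq\norm{x-y}_{\infty}$. Hence $\psi$ is $1/\delta$-Lipschitz in the maximum norm. Outside the closed set $B_{\delta}$ it equals $f$ and is locally constant. Its partial derivatives $D_{i}\psi$ thus satisfy $\sum_{i}|D_{i}\psi|\leq\delta^{-1}\mathbbm{1}_{B_{\delta}}$ almost everywhere, and \ref{M} gives $\sum_{i}\norm{D_{i}\psi}_{L^{1}}\leq C\delta^{\gamma-1}$.

Let $\sigma_{ij}$ flip the $j$-th digit of $x_{i}$. This map preserves volume. It adds $2^{-j}$ to $x_{i}$ on one half of the cube and subtracts $2^{-j}$ on the other. Integrating $D_{i}\psi$ along these displacements gives
\[
\norm{\psi-\psi\circ\sigma_{ij}}_{L^{1}}\leq2^{1-j}\norm{D_{i}\psi}_{L^{1}}.
\]
Let $x$ be uniform, and let $y$ arise from $x$ by flipping each of the $dn$ digits independently with probability $\delta$. By the triangle inequality,
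\[
\E|\psi(x)-\psi(y)|\leq\delta\sum_{i,j}2^{1-j}\norm{D_{i}\psi}_{L^{1}}\leq2C\delta^{\gamma}.
\]
If $F(x)\neq F(y)$, then $x\in B_{\delta}$, or $y\in B_{\delta}$, or $|\psi(x)-\psi(y)|=2$. Each of these events has probability at most $C\delta^{\gamma}$, which proves \eqref{nsF}.

So $F$ is $\epsilon/4$-close to a function of $N$ digits, which belong to a set $J$ of at most $N$ coordinates. Since $B_{\delta}$ has volume at most $C\delta^{\gamma}\leq\epsilon/4$, the classifier $f$ is $\epsilon/2$-close to a function of $x_{J}$. For independent uniform $x,z\in[0,1]^{d}$, it follows that $\Pb(f(x)\neq f(x_{J},z_{[d]\setminus J}))\leq\epsilon$. A suitable value of $z$ gives the restriction. \qed

\subsection{Proof of Theorem~\ref{sharp}}

We combine an address function with the switched majority of \cite[Proposition 14]{DS}. Let $r\geq0$ be an integer, let $a:=2^{-r}$, and let $n$ be odd. The input consists of $\log_{2}H$ address bits, $r$ switch bits, and $H$ blocks of $n$ data bits, one block for each address. We call the address and switch bits the control bits. Let $f$ be the majority of the addressed block if all switch bits equal $1$, and let $f=-1$ otherwise. Then $\mu(f=1)=a/2$.

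For an address $\alpha$, let $e_{\alpha}(x)$ be the number of address bits that differ from $\alpha$ plus the number of switch bits equal to $-1$. This is an affine function of $x$. The network
\[
\Phi(x):=\sum_{\alpha}\varrho\Big(\sum_{i=1}^{n}x_{\alpha,i}-n\,e_{\alpha}(x)\Big)
\]
has classifier $f$. So $f\in\mathcal{NN}(H,1)$, and $f$ is a halfspace if $H=1$.

We use standard facts on the majority of $n$ bits \cite[Chapters 2 and 5]{OD}. Each of its first-order Fourier coefficients has square at least $1/(2n)$. Its noise sensitivity is at most $\delta\sqrt{n}$, and it is also $O(\sqrt{\delta})$ by \cite{Peres}.

\medskip
\noindent\textbullet~\textbf{Distance from juntas.} Let $g$ be a Boolean function of at most $Hn/4$ coordinates. In at least half of the blocks, $g$ reads at most $n/2$ bits. Fix all bits outside such a block, with the control bits selecting it and all switches equal to $1$. The majority has Fourier weight at least $1/4$ on the unread singletons, so by Parseval's identity it differs from $g$ with probability at least $1/16$. Therefore
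\begin{equation}\label{far}
\mu(f\neq g)\geq a/32.
\end{equation}

\noindent\textbullet~\textbf{Noise sensitivity.} Some control bit is flipped with probability at most $(r+\log_{2}H)\delta$. Given the noise, the label can change only if one of two uniform points has label $1$, which has probability at most $a$. If no control bit is flipped, the label changes only if all switches equal $1$ and the addressed majority changes. Hence, with an absolute implicit constant,
\begin{equation}\label{nsex}
\NS_{\delta}(f)\lesssim a(r+\log_{2}H)\delta+a\min\{\delta\sqrt{n},\sqrt{\delta}\}.
\end{equation}

For (a), take $r=0$ and let $n$ be the largest odd integer not exceeding $k/2$, so that $n\geq k/6$. The degree of $f$ is at most $n+\log_{2}H\leq k$, and \eqref{far} gives the claim.

For (b) and (c), choose $r$ with $32\epsilon<a\leq64\epsilon$. By \eqref{far}, $f$ is not $\epsilon$-close to any junta of size at most $Hn/4$. In (b), take $H=1$ and an odd $n\geq4N$. Since $r\leq\log_{2}(1/\epsilon)\leq\sqrt{k}$, inequalities \eqref{tailns} and \eqref{nsex} give $W_{>k}(f)\lesssim\epsilon/\sqrt{k}$.

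In (c), let $n$ be the largest odd integer not exceeding $a^{-2/(2\gamma-1)}$. Then $n\geq\frac13(64\epsilon)^{-2/(2\gamma-1)}$. We have $ar\leq1$ and $a\log_{2}H\leq1$, and
\[
a\min\{\delta\sqrt{n},\sqrt{\delta}\}\leq a(\delta\sqrt{n})^{2\gamma-1}(\sqrt{\delta})^{2-2\gamma}=a\,n^{\gamma-1/2}\delta^{\gamma}\leq\delta^{\gamma}.
\]
So \eqref{nsex} shows that \ref{Mp} holds with an absolute constant. \qed

\end{document}
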